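# A Dimension-Free Study of Regularized Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the misclassification rate of regularized quadratic discriminant analysis (R-QDA) trained on Gaussian data. Elkhalil, Kammoun, Couillet, Al-Naffouri and Alouini obtained a deterministic equivalent of this rate for balanced classes with bounded covariances and nearby statistics, when dimension and sample size are proportional. We remove these growth assumptions. First, we approximate the expected error by an explicit integral, with accuracy $N^{-1/2}$ in an effective sample size $N$. This holds for any test distribution, outside an essentially rank-one case. Second, we give an explicit necessary and sufficient condition for the conditional error to have a deterministic equivalent at every threshold. The equivalent is a generalized chi-square probability. In the proportional regime we recover the known Gaussian formula, now with the optimal rate $p^{-1/2}$.

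## I. Introduction

Quadratic discriminant analysis is the Bayes rule for Gaussian classes with different covariances. Its plug-in version inverts sample covariance matrices, which must be regularized when the dimension $p$ is not small compared with the class sizes $n_0,n_1$.

For the linear rule, the effect of this regularization is well understood [2], [3]. For R-QDA, the basic result is Theorem 2 of Elkhalil et al. [1]. It shows that the class-conditional error approaches a Gaussian tail probability under the following assumptions:

- the classes are balanced and $p/n_j$ has a finite positive limit;
- $\|\mu_0-\mu_1\|^2=O(\sqrt p)$;
- $\|\Sigma_j\|=O(1)$;
- all but $O(\sqrt p)$ eigenvalues of $\Sigma_0-\Sigma_1$ are $O(p^{-1/2})$.

Bejaoui et al. [4] allow unbalanced classes and keep the other assumptions. Yang and Cheng [5] treat unregularized QDA under four moments, for $p/n_j\to c_j<1$ and well-conditioned covariances. These limit theorems come without rates. Other quadratic rules are analyzed by Aoshima and Yata [6], and by Sifaou et al. [7], who find chi-square terms in a spiked model.

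Quantitative resolvent bounds in the proportional regime are given in [8]. For ridge regression, Cheng and Montanari [9] and Misiakiewicz and Saeed [10] dispense with proportional growth. We pursue the same goal for R-QDA. The additional difficulty is that the score is a difference of two large terms that may nearly cancel. Each term must therefore be known more precisely than its own fluctuations.

Our contributions are the following.

- We approximate the expected error for arbitrary dimension, class sizes, means, spectra and regularization, at an optimal rate. We also identify the asymptotic law of the conditional error, even when it stays random.
- We determine exactly when the conditional error has a deterministic equivalent, and compute it.
- We obtain the optimal rate in Theorem 2 of [1], with no assumption on $\Sigma_0-\Sigma_1$ and for unbalanced classes.

Section II defines the classifier, Section III states the results, and Section IV concludes. The proofs are in the appendices.

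**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|v|_D^2=v^TDv$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. $\Phi$ is the standard normal distribution function. Unless stated otherwise, $c,C$ are absolute positive constants and $C_k$ depends only on $k$.

## II. Discriminant Analysis for Binary Classification

For $j\in\{0,1\}$ we observe $n_j\ge2$ independent samples from the class $\mathcal C_j=\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^p$. The matrix $\Sigma_j\neq0$ may be singular. Put $m_j=n_j-1$ and $\mu=\mu_0-\mu_1$. Let $\hat\mu_j$ and $\hat\Sigma_j$ be the sample mean and the unbiased sample covariance. For $\gamma_j>0$ and an independent test point $x$, set
$$H_j=(I+\gamma_j\hat\Sigma_j)^{-1},\qquad L_j=-\log\det H_j,\qquad v_j=x-\hat\mu_j .$$
R-QDA assigns $x$ to $\mathcal C_0$ when $Q(x)>t$, where
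$$Q(x)=v_1^TH_1v_1-v_0^TH_0v_0+\beta(L_1-L_0),\qquad \beta\in\{0,1\}.$$
The rule of [1] has $\beta=1$, $\gamma_0=\gamma_1$ and $t=2\log(\pi_1/\pi_0)$, where $\pi_j$ are the priors. The rule of [4] has $\beta=0$. Define
$$F(t)=\mathbb P[Q(x)\le t\mid\text{training data}].$$
The conditional errors are $\epsilon_0=F(t)$ for $x\sim\mathcal C_0$, and $\epsilon_1=1-F(t)$ for $x\sim\mathcal C_1$.

## III. Main Results

### A. Technical Quantities

Let $\theta_j$ be the unique positive solution of
$$\theta_j+\operatorname{tr}P_j=m_j,\qquad T_j=\Big(I+\frac{\theta_j\gamma_j}{m_j}\Sigma_j\Big)^{-1},\qquad P_j=I-T_j .$$
Thus $T_j$ is the usual deterministic equivalent of $H_j$. Define
$$D_j=P_jT_j,\qquad N_j=m_j-\operatorname{tr}P_j^2,\qquad \ell_j=\log\frac{m_j}{N_j},\qquad \kappa_j=\frac{m_j}{\gamma_jn_j\theta_j},$$
$$\bar L_j=-\log\det T_j+m_j\log\frac{m_j}{\theta_j}+\theta_j-m_j-\frac{\ell_j}2,$$
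$$N=\min_jN_j,\qquad \varrho=\beta\max_j\frac{\|P_j\|}{\|P_j\|_F}.$$

**Remark 1.** The effective sample size satisfies $N_j\ge m_j/(1+\gamma_j\|\Sigma_j\|)$ in every dimension. It also satisfies $N_j\ge m_j-p$ for all $\gamma_j$ and $\Sigma_j$. The ratio $\varrho$ is close to $1$ only if $\beta=1$ and some $P_j$ is nearly of rank one. If $\lambda_2(\Sigma_j)\ge a\lambda_1(\Sigma_j)$ for both classes, then $\varrho\le(1+a^2)^{-1/2}$.

### B. Central Limit Theorem

Let $W_j$ be symmetric matrices with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. Let $\zeta_j$ be centered Gaussian with variance $2\ell_j-2N_j\operatorname{tr}P_j^2/m_j^2$. This is nonnegative because $\ell_j\ge\operatorname{tr}P_j^2/m_j$. These variables are mutually independent and independent of the data. Set
$$H_j^G=T_j+\frac{D_j^{1/2}W_jD_j^{1/2}}{\sqrt{N_j}},\qquad L_j^G=\bar L_j-\frac{\sqrt{N_j}}{m_j}\operatorname{tr}P_jW_j+\zeta_j .$$
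The process $v\mapsto v^TH_j^Gv+\beta L_j^G$ has covariance
$$\Gamma_j(v,w)=\frac{2(v^TD_jw)^2}{N_j}-\frac{2\beta}{m_j}\big(v^TD_jP_jv+w^TD_jP_jw\big)+2\beta\ell_j .$$
Define $Q^G$ by using $H_j^G,L_j^G$ in place of $H_j,L_j$, and let $F^G$ be its distribution function given everything except $x$. Given $v_0$ and $v_1$, the score $Q^G$ is Gaussian with mean and variance
$$\bar q=v_1^TT_1v_1-v_0^TT_0v_0+\beta(\bar L_1-\bar L_0),\qquad \bar s^2=\Gamma_0(v_0,v_0)+\Gamma_1(v_1,v_1).$$

**Theorem 1.** *Let $\Delta=(1-\varrho)^{-1}N^{-1/2}$. For all $p,n_j,\mu_j,\Sigma_j,\gamma_j$ and every distribution of $x$:*

*(a)* $\displaystyle\sup_t\Big|\mathbb EF(t)-\mathbb E\,\Phi\Big(\frac{t-\bar q}{\bar s}\Big)\Big|\le C\Delta$.

*(b)* $\displaystyle\sup_t\big|\mathbb E[F(t)^k]-\mathbb E[F^G(t)^k]\big|\le C_k\Delta^{1/3}$ *for every $k\ge2$.*

*Proof.* See Appendix C. ∎

The second expectation in (a) involves only $x$ and $\hat\mu_j\sim\mathcal N(\mu_j,\Sigma_j/n_j)$. By (b), $F(t)$ and $F^G(t)$ have the same limit laws whenever $\Delta\to0$.

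### C. Deterministic Equivalents

Now fix $i$ and take $x=\mu_i+\Sigma_i^{1/2}z$ with $z\sim\mathcal N(0,I)$. Put $u_j=\mu_i-\mu_j$ and
$$B=\Sigma_i^{1/2}(T_1-T_0)\Sigma_i^{1/2},\qquad h=\Sigma_i^{1/2}(T_1u_1-T_0u_0),\qquad S_j=\Sigma_i^{1/2}D_j\Sigma_i^{1/2},$$
$$b=\operatorname{tr}B+\sum_j(-1)^{j+1}\big(u_j^TT_ju_j+\kappa_j\operatorname{tr}P_j+\beta\bar L_j\big),$$
$$\omega^2=\sum_j\Big(\frac{2(\operatorname{tr}S_j)^2}{N_j}+4\kappa_j\operatorname{tr}S_j\Big),\qquad \sigma^2=2\operatorname{tr}B^2+4\|h\|^2+\omega^2 .$$
With $g\sim\mathcal N(0,1)$ independent of $z$, the variable
$$\bar Q=b+z^TBz-\operatorname{tr}B+2h^Tz+\omega g$$
has mean $b$ and variance $\sigma^2$. Finally, with $c_j=u_j^TD_ju_j+\kappa_j\operatorname{tr}P_j^2$, let
$$\eta^2=\frac1N+\frac1{\sigma^2}\sum_j\Big[\|S_j\|\Big(\frac{\operatorname{tr}S_j}{N_j}+\kappa_j\Big)+c_j\Big(\frac{c_j}{N_j}+\kappa_j\Big)+\beta\ell_j\Big].$$
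The quantity $\eta$ measures the part of the training noise that survives averaging over test points.

**Theorem 2.** *In (a) and (b), all parameters may vary arbitrarily along a sequence of models.*

*(a) If $\eta\to0$, then $\sup_t|F(t)-\mathbb P[\bar Q\le t]|\to0$ in probability.*

*(b) Conversely, let $N\to\infty$ and $\limsup\varrho<1$. Suppose there are deterministic functions $F^*$ such that $F(t)-F^*(t)\to0$ in probability for every sequence of thresholds $t$. Then $\eta\to0$.*

*(c) For every model,*
$$\mathbb E\sup_t\Big|\epsilon_i-\Phi\Big((-1)^i\frac{t-b}\sigma\Big)\Big|\le C\Big(\eta+\frac{\|B\|}\sigma\Big).$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *Suppose that $p/n_j$, $\gamma_j$, $\|\Sigma_j\|$ and $p^{-1}\operatorname{tr}\Sigma_j$ stay in a compact subset of $(0,\infty)$. Then*
$$\mathbb E\sup_t\Big|\epsilon_i-\Phi\Big((-1)^i\frac{t-b}\sigma\Big)\Big|=O\Big(\frac1{\sqrt p}+\frac{\|\mu\|^2}p\Big).$$
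*If the assumptions of [1] also hold, the approximation in [1, Theorem 2] has $L^1$ error $O(p^{-1/2})$.*

The lower bound on $\operatorname{tr}\Sigma_j$ keeps the variance of the score of order $p$, a property used implicitly in [1]. The next result shows that the rates above cannot be improved.

**Proposition 1.** *(i) Let $p\ge2$ and $m_0=m_1=m$, with $m-p$ large. There are models with $\varrho\le2^{-1/2}$ and $N$ arbitrarily close to $m-p$ for which the left side of Theorem 1(a) is at least $cN^{-1/2}$.*

*(ii) There are models satisfying the assumptions of [1] and of Corollary 1, and thresholds $t$, such that $\inf_{y\in\mathbb R}\mathbb E|\epsilon_0-y|\ge cp^{-1/2}$ for all large $p$.*

*Proof.* Corollary 1 and Proposition 1 are proved in Appendix E. ∎

### D. Some Special Cases

Take $n_0=n_1=n\to\infty$ and a fixed $\gamma_0=\gamma_1$. In a) and b), the threshold is bounded.

a) *One large spike.* Let $p\asymp n$, $\mu=0$, $\Sigma_0=I$ and $\Sigma_1=I+a\sqrt p\,yy^T$, with $a>0$ and $\|y\|=1$. Write $T_0=\lambda I$. For $i=1$ we find $\eta^2=O(p^{-1/2})$ and $\omega\sim2p\lambda(1-\lambda)/\sqrt N$, and
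$$\bar Q=-a\lambda\sqrt p\,(y^Tz)^2+\omega g+o_{\mathbb P}(\sqrt p).$$
Hence, in probability,
$$\epsilon_1-\mathbb E\,\Phi\Big(-\frac{a\sqrt{N/p}}{2(1-\lambda)}\,\chi_1^2\Big)\to0 .$$
The error has a deterministic equivalent, although the score is not asymptotically Gaussian.

b) *Dimension much larger than sample size.* Let $\Sigma_0=\Sigma_1=I$, $p/n\to\infty$ and $\|\mu\|^2=O(\sqrt{n+p/n})$. Then $N\sim n$, $\operatorname{tr}S_j\sim n$, $\kappa_j\sim p/n^2$ and $\eta^2=O(1/n)$. Hence, in probability,
$$\epsilon_i-\Phi\Big(-\frac{\|\mu\|^2}{2\sqrt{n+2p/n}}\Big)\to0 .$$
The critical size of $\|\mu\|^2$ is $\sqrt{n+p/n}$, which is much smaller than $\sqrt p$.

c) *No deterministic equivalent.* Let $\mu=0$, and let $\Sigma_0=\Sigma_1$ be a projector of rank two. Then $\eta^2\ge1/8$ and $\varrho\le2^{-1/2}$. By Theorem 2(b), the error stays random for some thresholds. The trace condition in Corollary 1 therefore cannot be dropped.

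## IV. Concluding Remarks

Outside the nearly rank-one case, the effective sample size $N$ controls the Gaussian approximation of the R-QDA training noise. When $N$ is large, $\eta$ decides whether the error is deterministic. If $\|B\|/\sigma$ is also small, the error is a Gaussian tail probability. The proofs rely on Gaussian training data, and the exponent $1/3$ in Theorem 1(b) is not claimed to be optimal.

## References

[1] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri, M.-S. Alouini, "A large dimensional study of regularized discriminant analysis," arXiv:1711.00382.

[2] E. Dobriban, S. Wager, "High-dimensional asymptotics of prediction: ridge regression and classification," *Ann. Statist.*, 2018.

[3] C. Wang, B. Jiang, "On the dimension effect of regularized linear discriminant analysis," arXiv:1710.03136.

[4] A. Bejaoui, K. Elkhalil, A. Kammoun, M.-S. Alouini, T. Al-Naffouri, "Improved design of quadratic discriminant analysis classifier in unbalanced settings," arXiv:2006.06355.

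[5] Q. Yang, G. Cheng, "Quadratic discriminant analysis under moderate dimension," arXiv:1808.10065.

[6] M. Aoshima, K. Yata, "High-dimensional quadratic classifiers in non-sparse settings," arXiv:1503.04549.

[7] H. Sifaou, A. Kammoun, M.-S. Alouini, "High-dimensional quadratic discriminant analysis under spiked covariance model," arXiv:2006.14325.

[8] T. Stark, N. Dörnemann, "Quantitative resolvent calculus for sample covariance matrices," arXiv:2610.33087.

[9] C. Cheng, A. Montanari, "Dimension free ridge regression," arXiv:2210.08571.

[10] T. Misiakiewicz, B. Saeed, "A non-asymptotic theory of kernel ridge regression," arXiv:2403.08938.

[11] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, 2008.

[12] N. Halko, P. G. Martinsson, J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

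[13] I. Nourdin, G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[14] G. Lambert, M. Ledoux, C. Webb, "Quantitative normal approximation of linear statistics of β-ensembles," *Ann. Probab.*, 2019.

[15] P. Diaconis, D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[16] A. Carbery, J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[17] I. Nourdin, G. Peccati, "The optimal fourth moment theorem," *Proc. Amer. Math. Soc.*, 2015.

## Appendix A: Resolvent Estimates

### A. Notations

For deterministic $a\ge0$, write $X\prec a$, or $X=O_\prec(a)$, if for every $k$ there is $C_k$ such that $(\mathbb E\|X\|^k)^{1/k}\le C_ka$ whenever $N\ge C_k$. By the Hölder and Minkowski inequalities, such bounds can be multiplied, summed and integrated. We also use hypercontractivity: the $L^k$ norms of a polynomial of degree at most two in independent Gaussians or random signs are at most $C_k$ times its $L^2$ norm.

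In Appendices A and B we drop the class index. In an eigenbasis of $\Sigma$,
$$\gamma\hat\Sigma=YY^T,\qquad Y=A^{1/2}Z,\qquad A=\gamma\Sigma/m=\operatorname{diag}(a_k),$$
where $Z$ is a $p\times m$ standard Gaussian matrix independent of $\hat\mu$. The results below hold for every pair $(A,m)$. Set
$$G=(I+Y^TY)^{-1},\qquad\tau=\operatorname{tr}G,\qquad K=H-H^2=YG^2Y^T,\qquad\hat D=\frac N\theta K .$$
Note that $\operatorname{tr}H=p-m+\tau$ and $\operatorname{tr}T=p-m+\theta$.

Let $\psi(y)=y+\sum_kya_k/(1+ya_k)$. Then $\psi(\theta)=m$ and $\theta\psi'(\theta)=\theta+\operatorname{tr}D=N$. Termwise comparison gives
$$|\psi(y)-m|\ge N\frac{|y-\theta|}{\max(y,\theta)},\qquad\Big|\log\frac{y\psi'(y)}N\Big|\le\Big|\log\frac y\theta\Big|.\tag{1}$$

Let $\partial_U$ denote the derivative with respect to $Y$ in the direction $U$. We have $\partial_U(HY)=HUG-HYU^THY$. For deterministic $M$, integrate $\langle Y,MHY\rangle=\operatorname{tr}M(I-H)$ by parts, as in the Gaussian method of [11]. This gives
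$$\mathbb E\big[\big(\operatorname{tr}M(I-H)-\tau\operatorname{tr}AMH+\operatorname{tr}AMK\big)f\big]=\mathbb E\,\partial_{AMHY}f .\tag{2}$$
Here and below, $f(Y)$ is smooth, and $f$ and its gradient have polynomial growth.

### B. Traces

We use the following consequence of [12, Theorems 10.7 and 10.8]. Those theorems are applied to $M^{1/2}$, with target rank and oversampling both equal to $q$.

**Lemma 1.** *Let $q\ge4$, let $M$ be positive definite of size at least $2q$, and let $\Omega$ be standard Gaussian with $2q$ columns. Put $\tilde M=M-M\Omega(\Omega^TM\Omega)^{-1}\Omega^TM$. For $y\ge1$, with probability at least $1-C(y^{-q}+e^{-y^2/2})$,*
$$\operatorname{tr}\tilde M\le Cy^4\sum_{l>q}\lambda_l(M),\qquad\|\tilde M\|\le Cy^4\,\frac{\operatorname{tr}M}q .$$

**Lemma 2.** *With $q=\lfloor N/4\rfloor$,*
$$\frac\tau\theta-1\prec\frac1N,\qquad\|G\|\prec\frac\theta N,\qquad\frac{\theta}{\sum_{l>q}\lambda_l(G)}\prec1,\qquad\frac{N\operatorname{tr}G^2}{\theta^2}-1\prec\frac1{\sqrt N}.$$

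*Proof. Step 1: a preliminary bound.* Let $g_k=(1+a_k\tau)^{-1}$. Apply (2) with $M=e_ke_k^T$ and $f=g_k\varphi(\tau)$. In the resulting direction, the derivative of $\tau$ is $-2a_k(HK)_{kk}$. Since $\sum_k(g_k-H_{kk})=m-\psi(\tau)$, summing over $k$ yields
$$\mathbb E[(\psi(\tau)-m)\varphi(\tau)]=\mathbb E[R_0\varphi(\tau)+R_1\tau\varphi'(\tau)],$$
where
$$R_0=\sum_ka_kg_kK_{kk}-2\sum_ka_k^2g_k^2(HK)_{kk},\qquad R_1=\frac2\tau\sum_ka_kg_k(HK)_{kk}.$$
We have $a_kg_k\le1/\tau$, $\operatorname{tr}K\le\tau$ and $\operatorname{tr}HK\le\operatorname{tr}G^2$. Hence $|R_0|\le2$ and $0\le R_1\le2\|G\|/\tau\le2$.

Put $w=\tau/\theta-\theta/\tau$, so that $\tau w'=\sqrt{4+w^2}$, and choose $\varphi=w^{2k-1}\sqrt{4+w^2}$. By (1), $(\psi(\tau)-m)\varphi\ge Nw^{2k}/2$. Therefore
$$N\,\mathbb Ew^{2k}\le C_k\,\mathbb E\big[w^{2k}+|w|^{2k-1}+R_1w^{2k-2}\big].$$
For large $N$ the first term is absorbed on the left, and Hölder's inequality gives
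$$\|w\|_{L^{2k}}\le C_k\big(N^{-1}+N^{-1/2}\|R_1\|_{L^k}^{1/2}\big).\tag{3}$$
In particular $\tau/\theta\prec1$ and $\theta/\tau\prec1$.

*Step 2: adding and deleting columns.* Let $G_\pm$ belong to the pair $(A,m\pm2q)$. By (1), the parameters $\theta_\pm,N_\pm$ are within a factor $2$ of $\theta,N$.

Since $G^{-1}$ is a principal block of $G_+^{-1}$, the matrix $G$ is a Schur complement of $G_+$. The law of $G_+$ is orthogonally invariant. The spectra of $(G_+,G\oplus0)$ thus have the same joint law as those of $(M,\tilde M)$ in Lemma 1, with $M=G_+$ independent of $\Omega$. Step 1 gives $\operatorname{tr}G_+\prec\theta$, so $\|G\|\prec\theta/N$. Then $R_1\prec1/N$, and (3) gives the first claim.

The same argument applied to $(G,G_-)$ gives $\operatorname{tr}G_-/\sum_{l>q}\lambda_l(G)\prec1$. Together with $\theta/\operatorname{tr}G_-\prec1$, this proves the third claim.

*Step 3: a finite difference.* Let $\lambda=\sqrt N/\theta$, and let $y\le\theta$ solve $\psi(y)+\lambda y=m$. By (1), first $1-y/\theta\le N^{-1/2}$, and then
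$$\theta-y=\frac{\lambda\theta^2}N\big(1+O(N^{-1/2})\big).$$
The pair $(A/(1+\lambda),m)$ has fixed point $(1+\lambda)y$ and effective sample size at least $N$. The first claim therefore gives $\operatorname{tr}(G^{-1}+\lambda I)^{-1}=y+O_\prec(\theta/N)$. On the other hand,
$$\big|\tau-\operatorname{tr}(G^{-1}+\lambda I)^{-1}-\lambda\operatorname{tr}G^2\big|\le\lambda^2\|G\|^2\tau\prec\theta/N .$$
Thus $\lambda\operatorname{tr}G^2=\lambda\theta^2/N+O_\prec(\theta/N)$, which is the last claim. ∎

### C. Bilinear Forms

**Lemma 3.** *For deterministic $u,v$, both $u^T(H-T)v$ and $u^T(\hat D-D)v$ are $O_\prec(N^{-1/2}|u|_D|v|_D)$.*

*Proof.* Let $\mathcal I$ be a set of one or two row indices, and let $G_\circ$ be $G$ computed without these rows. Deleting them changes $\psi$ by at most $2$. By (1), $\theta$ and $N$ change by factors $1+O(1/N)$. Since $Z_{\mathcal I}$ is independent of $G_\circ$, Lemma 2 gives
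$$Z_{\mathcal I}G_\circ Z_{\mathcal I}^T=\theta(I+E_1),\qquad Z_{\mathcal I}G_\circ^2Z_{\mathcal I}^T=\frac{\theta^2}N(I+E_2),\qquad E_1,E_2\prec N^{-1/2}.$$

We also have $(I+E_1)^{-1}\prec1$. To see this, take $q$ as in Lemma 2 for $G_\circ$, and group the eigenvalues of $G_\circ$ into consecutive blocks of length $q$. Then
$$Z_{\mathcal I}G_\circ Z_{\mathcal I}^T\succeq\sum_{l\le m/q}\lambda_{lq}(G_\circ)V_l,$$
where, given $G_\circ$, the $V_l$ are standard Wishart matrices of size $|\mathcal I|$ with $q$ degrees of freedom. Inverse chi-square moments give $qV_l^{-1}\prec1$. Also $q\sum_l\lambda_{lq}\ge\sum_{l>q}\lambda_l$. Jensen's inequality for $y\mapsto y^{-k}$ and the third claim of Lemma 2 now give the assertion.

In the next two displays, $A,T,P,D$ are restricted to $\mathcal I$. The matrix $I+P^{1/2}E_1P^{1/2}=T+P^{1/2}(I+E_1)P^{1/2}$ has inverse $O_\prec(1)$. The Schur complement formula gives
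$$H_{\mathcal{II}}=T^{1/2}(I+P^{1/2}E_1P^{1/2})^{-1}T^{1/2}=T+D^{1/2}E_3D^{1/2},$$
where $E_3=-E_1+E_1P^{1/2}(I+P^{1/2}E_1P^{1/2})^{-1}P^{1/2}E_1\prec N^{-1/2}$. From $Y_{\mathcal I}G=H_{\mathcal{II}}Y_{\mathcal I}G_\circ$ and $\theta A=PT^{-1}$ we also get
$$\hat D_{\mathcal{II}}=D^{1/2}(I+E_3P)(I+E_2)(I+PE_3)D^{1/2}.$$
Hence both $X=H-T$ and $X=\hat D-D$ satisfy $X_{kl}\prec(D_{kk}D_{ll}/N)^{1/2}$.

The diagonal part of $u^TXv$ is bounded by the triangle and Cauchy–Schwarz inequalities. For the rest, the law of $X$ is invariant under conjugation by a diagonal matrix of signs. Inserting independent random signs and using hypercontractivity gives
$$\sum_{k\ne l}u_kv_lX_{kl}\prec\Big(\sum_{k,l}u_k^2v_l^2D_{kk}D_{ll}/N\Big)^{1/2}.\qquad∎$$

## Appendix B: A Stein Identity for the Score

The link between integration by parts and Stein's method is standard [13]. The use of identities such as (2) for this purpose is in the spirit of [14]. In the proportional regime, the logarithmic form of the variance of $L$ is known; see [11] for complex data. We need error bounds that are relative to the fluctuations and uniform in $A$.

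For deterministic $v$, put
$$X_v=v^T(H-T)v+\beta(L-\bar L),\qquad\Lambda_v=N^{-1/2}|v|_D^2+\beta\sqrt\ell .$$

**Lemma 4.** *There are a direction $U_v(Y)$ and a random variable $R_v\prec N^{-1/2}\Lambda_v$ such that*
$$\mathbb E[(X_v+R_v)f]=\mathbb E\,\partial_{U_v}f,\tag{4}$$
*and, for every deterministic $w$,*
$$\partial_{U_v}X_w=\Gamma(v,w)+O_\prec(N^{-1/2}\Lambda_v\Lambda_w).\tag{5}$$
*Moreover $X_v\prec\Lambda_v$. If $\beta=0$, then also*
$$\partial_{U_v}X_w\prec N^{-1}(v^TDw)^2+N^{-2}|v|_D^2|w|_D^2 .\tag{6}$$

*Proof.* Let $\ell_*=\min(1,\ell)\le\sqrt\ell$. Since $\ell=\log(1+\operatorname{tr}P^2/N)$, for $N\ge1$ we have
$$\|P\|^2\le2N\ell,\qquad N^{-1}-m^{-1}\le\ell_*N^{-1},\qquad N^{-1/2}-m^{-1/2}\le\ell_*N^{-1/2}.\tag{7}$$
We construct $U_v=U+\beta U^L$, with one direction for each term of $X_v$.

*Step 1: the quadratic form.* Let $\varepsilon=\tau/\theta-1$ and $U=-\theta^{-1}Pvv^THY$. Identity (2) with $M=-Tvv^T$ reads
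$$\mathbb E\big[\big(v^T(H-T)v+\varepsilon\,v^THPv-N^{-1}v^T\hat DPv\big)f\big]=\mathbb E\,\partial_Uf .$$
By Lemmas 2 and 3, the last two terms in the parentheses are $O_\prec(|v|_D^2/N)$. Direct differentiation gives
$$\partial_U(w^THw)=\frac2N(w^THPv)(v^T\hat Dw),\qquad\partial_UL=-\frac2Nv^T\hat DPv .$$
Both factors in the first formula equal $v^TDw+O_\prec(N^{-1/2}|v|_D|w|_D)$. This proves (4)–(6) for $\beta=0$. By Lemma 3 and (7),
$$\partial_UL=-\frac2mv^TDPv+O_\prec\big(|v|_D^2\sqrt\ell/N\big).\tag{8}$$

*Step 2: the log-determinant.* For $0<s\le1$, the index $s$ refers to the pair $(sA,m)$, realized by the matrix $\sqrt sY$. Put $r=s\theta_s/\theta$, so that $T_s=(I+r\theta A)^{-1}$. Differentiating the fixed-point equation shows that $r$ increases from $0$ to $1$, and that
$$d\nu:=\frac{dr}r=\frac{\theta_s}{N_s}\frac{ds}s,\qquad dP_s=D_s\,d\nu,\qquad dH_s=-\hat D_s\,d\nu .$$
With $\alpha_s=\operatorname{tr}(P_sD_s)/N_s$, we get $dN_s=-2\alpha_sN_s\,d\nu$. Thus $N_s$ decreases from $m$ to $N$, and Lemmas 2 and 3 apply uniformly in $s$.

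Apply (2) to the pair $(sA,m)$ with $M=T_s$:
$$\mathbb E\Big[\Big(-\varepsilon_s(\theta_s+\operatorname{tr}P_sH_s)+\frac{\operatorname{tr}P_s\hat D_s}{N_s}\Big)f\Big]=\mathbb E\,\partial_{\theta_s^{-1}P_sH_sY}f .$$
The expression in parentheses is $-N_s\varepsilon_s+\alpha_s+O_\prec(\alpha_sN_s^{-1/2})$.

We have $s\frac{d}{ds}L_s=\operatorname{tr}(I-H_s)$ and $s\frac d{ds}(\bar L_s+\ell_s/2)=\operatorname{tr}P_s$, and both functions vanish at $s=0$. Hence
$$L-\bar L-\frac\ell2=-\int N_s\varepsilon_s\,d\nu .$$
Also $\int\alpha_s\,d\nu=\ell/2$ and $\int\alpha_sN_s^{-1/2}d\nu=N^{-1/2}-m^{-1/2}$. Integrating against $\nu$ therefore gives
$$\mathbb E[(L-\bar L+R^L)f]=\mathbb E\,\partial_{U^L}f,\qquad U^L=\int\theta_s^{-1}P_sH_sY\,d\nu,\qquad R^L\prec\sqrt{\ell/N}.$$
This proves (4).

*Step 3: auxiliary estimates.* Let $\tilde N_s=m-\operatorname{tr}PP_s=\theta+\operatorname{tr}PT_s$. Then $N\le\tilde N_s\le N_s$ and $d\tilde N_s=-\operatorname{tr}(PD_s)\,d\nu$. The definitions give
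$$P_sT=rPT_s,\qquad D_s\preceq D/r,\qquad T_s-T=(1-r)PT_s .$$
Since $\theta_s-\theta=\operatorname{tr}(T_s-T)$, we also have $\theta_s(1-s)=(1-r)\tilde N_s$. The resolvent identity now gives $U^LY^TH=\int P_sJ_s\,d\nu$, where
$$J_s=\frac{H_s-H}{(1-r)\tilde N_s}=\frac{PT_s}{\tilde N_s}+\mathcal E_s .$$
The error matrix satisfies, for deterministic $u,w$,
$$u^T\mathcal E_sw\prec\tilde N_s^{-3/2}|u|_{D_s}|w|_{D_s}+\tilde N_s^{-1}N^{-1/2}|u|_D|w|_D .\tag{9}$$
For $r\le1/2$, this is Lemma 3 applied to $H_s$ and to $H$. For $r>1/2$, apply Lemma 3 inside $H_s-H=\int_s^1\hat D_{s'}\,d\nu(s')$, using $D_{s'}\preceq2D$ and $\nu([s,1])\le2(1-r)$.

We need two integrals:
$$I_1=\int\frac{\operatorname{tr}PD_s}{\tilde N_s^{3/2}}\,d\nu\le\frac{2\ell_*}{\sqrt N},\qquad I_2=\int\frac{\operatorname{tr}P_sD}{\tilde N_s}\,d\nu=\int_0^1\frac{\operatorname{tr}P^2T_s}{\tilde N_s}\,dr\le2\ell_* .$$
The first bound follows from (7). The second holds because the last integrand is at most $\min(1,e^\ell-1)$.

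*Step 4: derivatives along $U^L$.* Since $\int\operatorname{tr}(PD_s)\tilde N_s^{-1}d\nu=\ell$ and $P_s\preceq P$, estimate (9) yields
$$\partial_{U^L}L=2\int\operatorname{tr}P_sJ_s\,d\nu=2\ell+O_\prec(I_1+N^{-1/2}I_2)=2\ell+O_\prec(\ell/\sqrt N).\tag{10}$$

Next put $d=|w|_D^2$ and $\Theta=\int PD_s\tilde N_s^{-1}d\nu$. Then
$$-\tfrac12\partial_{U^L}(w^THw)=w^TH\Theta w+\int w^T(H-T)P_s\mathcal E_sw\,d\nu+\int w^TTP_s\mathcal E_sw\,d\nu .$$

For the first term, $\Theta$ is diagonal and $P^2/m\preceq\Theta\preceq P^2/N$. By Lemma 3 and (7), this term equals $w^TDPw/m+O_\prec(d\sqrt\ell/N)$.

For the second term, write $P_s=\sum_k(P_s)_{kk}e_ke_k^T$ and apply Lemma 3 and (9) to the two factors. Use $|w|_{D_s}^2\le d/r$ and the identity $P_s(DD_s/r)^{1/2}=PD_s$. The term is then
$$O_\prec(dN^{-1/2}I_1+dN^{-1}I_2)=O_\prec(d\sqrt\ell/N).$$

For the third term, apply (9) with $u=TP_sw$. Since $\|TP_s\|\le r\|P\|$, the second part of (9) contributes at most $d\|P\|N^{-3/2}\le Cd\sqrt\ell/N$. For the first part, the identity $T^2P_s^2D_s/r=(TD_s)(PD_s)$ gives
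$$|TP_sw|_{D_s}|w|_{D_s}\le\big(d\cdot w^TTD_sw\cdot\operatorname{tr}PD_s\big)^{1/2}.$$
Now $\int w^TTD_sw\,d\nu=d$ and $\int\tilde N_s^{-3}\operatorname{tr}(PD_s)\,d\nu\le\ell/N^2$. By Cauchy–Schwarz, this part contributes at most $d\sqrt\ell/N$. Altogether,
$$\partial_{U^L}(w^THw)=-\frac2mw^TDPw+O_\prec\big(|w|_D^2\sqrt\ell/N\big).\tag{11}$$

Step 1, (8), (10) and (11) prove (5). Finally, (4) with $f=X_v^{2k-1}$, together with (5) and Hölder's inequality, gives $X_v\prec\Lambda_v$. ∎

## Appendix C: Proof of Theorem 1

We may assume that $\varrho<1$ and that $N$ is large. Since $\ell_j\ge\|P_j\|_F^2/m_j$, we have $\beta\|P_j\|/m_j\le\varrho\sqrt{\ell_j/N_j}$. Consequently
$$\Gamma_j(v,v)\ge2(1-\varrho)\big(|v|_{D_j}^4/N_j+\beta\ell_j\big).\tag{12}$$

Take independent test points $x_1,\dots,x_k$, and condition on them and on $\hat\mu_0,\hat\mu_1$. Let $\xi_a=(Q(x_a)-\bar q(x_a))/\bar s(x_a)$, and define $\xi_a^G$ in the same way from $Q^G$. The vector $\xi^G$ is Gaussian, with a correlation matrix $(\rho_{al})$.

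The two classes are independent, so we may subtract their identities (4). Using (5) and (12), we obtain directions $U_a$ and remainders $R_a$ with
$$\mathbb E[(\xi_a+R_a)f]=\mathbb E\,\partial_{U_a}f,\qquad R_a\prec\Delta,\qquad\partial_{U_a}\xi_l-\rho_{al}\prec\Delta .$$

(a) Let $\varphi$ be smooth with values in $[0,1]$. The Stein equation $f'(y)-yf(y)=\varphi(y)-\mathbb E\varphi(g)$ has a solution with $|f|,|f'|\le2$ [13, Ch. 3]. Hence
$$|\mathbb E\varphi(\xi_1)-\mathbb E\varphi(g)|\le2\,\mathbb E|R_1|+2\,\mathbb E|\partial_{U_1}\xi_1-1|\le C\Delta .$$
Approximate indicators of half-lines by such functions and remove the conditioning.

(b) Let $\xi(y)=\sqrt y\,\xi+\sqrt{1-y}\,\xi^G$. For smooth $\varphi$ on $\mathbb R^k$, integration by parts in both terms gives
$$\frac d{dy}\mathbb E\varphi(\xi(y))=\frac12\sum_{a,l}\mathbb E\big[(\partial_{U_a}\xi_l-\rho_{al})\,\partial_{al}\varphi(\xi(y))\big]-\frac1{2\sqrt y}\sum_a\mathbb E\big[R_a\,\partial_a\varphi(\xi(y))\big].\tag{13}$$
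Smooth the indicator of an orthant from above and below at width $\varepsilon\le1$. The coordinates of $\xi^G$ are standard normal, so the orthant probabilities of $\xi$ and $\xi^G$ differ by at most $C_k(\varepsilon+\Delta\varepsilon^{-2})$. We may assume $\Delta\le1$ and take $\varepsilon=\Delta^{1/3}$. The claim follows from $\mathbb E[F(t)^k]=\mathbb P[Q(x_a)\le t\text{ for all }a]$ and the same identity for $F^G$. ∎

## Appendix D: Proof of Theorem 2

### A. Decomposition of the Score

Let $w_j=\mu_i-\hat\mu_j$, so that $v_j=\Sigma_i^{1/2}z+w_j$. Since $T_j\Sigma_j/n_j=\kappa_jP_j$,
$$\mathbb Ew_j^TT_jw_j=u_j^TT_ju_j+\kappa_j\operatorname{tr}P_j,\qquad\mathbb E|w_j|_{D_j}^2=c_j,$$
$$2\kappa_jc_j\le\operatorname{Var}(w_j^TT_jw_j)\le4\kappa_jc_j .\tag{14}$$
The vector $\hat h=\Sigma_i^{1/2}(T_1w_1-T_0w_0)$ has law $\mathcal N(h,V)$, where $V=\sum_j\kappa_jS_j$. Write $Q-b=\sigma(X_1+X_2+X_3)$, with
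$$\sigma X_1=z^TBz-\operatorname{tr}B+2\hat h^Tz,\qquad\sigma X_2=\sum_j(-1)^{j+1}v_j^T(H_j-T_j)v_j,$$
$$\sigma X_3=\sum_j(-1)^{j+1}\big[w_j^TT_jw_j-\mathbb Ew_j^TT_jw_j+\beta(L_j-\bar L_j)\big].$$

We compare two independent test points, a device familiar from [15]. A prime denotes replacement of $z$ by an independent copy $z'$. Let $\chi_j=(\|S_j\|\operatorname{tr}S_j)^{1/2}+c_j$. Expanding the quadratic forms gives
$$|v_j|_{D_j}^2-\operatorname{tr}S_j\prec\chi_j,\qquad v_j^TD_jv_j'\prec\chi_j .\tag{15}$$
By definition, $\chi_j\le2\sqrt{N_j}\,\eta\sigma$ and $\operatorname{tr}S_j\le\sqrt{N_j}\,\sigma$. Together with (14) and Lemma 4, this shows
$$X_1\prec1,\qquad X_2\prec1+\eta,\qquad X_3\prec\eta .\tag{16}$$

### B. Conditional Moments

Let $\mathbb E_z$ denote expectation over $z$ alone. We claim that for every $k$, once $\eta$ is small enough in terms of $k$,
$$\Big\|\mathbb E_z\Big(\frac{Q-b}\sigma\Big)^k-\mathbb E\Big(\frac{\bar Q-b}\sigma\Big)^k\Big\|_{L^2}\le C_k\eta .\tag{17}$$
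By (16), we may discard $X_3$.

Put $\omega_0^2=\sigma^{-2}\sum_j2(\operatorname{tr}S_j)^2/N_j$. Apply Lemma 4 with $\beta=0$ to both classes, conditionally on $z,z',w_0,w_1$. This gives a direction $U$, depending on $z$ but not on $z'$, for which $\mathbb E[(X_2+R)f]=\mathbb E\,\partial_Uf$. By (5), (6) and (15),
$$R\prec\eta,\qquad\partial_UX_2=\omega_0^2+O_\prec(\eta),\qquad\partial_UX_2'\prec\eta^2 .$$
The variables $X_1$ and $X_1'$ do not depend on $Y_0,Y_1$.

For integers $a,l\ge0$, set
$$\Xi=\mathbb E_z\big[X_1^aX_2^{l+1}-l\omega_0^2X_1^aX_2^{l-1}\big].$$
Writing $\Xi$ as an average over $z'$ shows that $\partial_U\Xi\prec\eta^2$. Take $f=X_1^aX_2^l\,\Xi$ in the Stein identity. With constants depending on $a$ and $l$,
$$\mathbb E\,\Xi^2=\mathbb E\Big[\big(lX_1^aX_2^{l-1}(\partial_UX_2-\omega_0^2)-RX_1^aX_2^l\big)\Xi+X_1^aX_2^l\,\partial_U\Xi\Big]\le C\eta\|\Xi\|_{L^2}+C\eta^2 .$$
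Hence $\|\Xi\|_{L^2}\le C\eta$. This is the recursion for Gaussian moments, up to an error of order $\eta$. By induction on $l$,
$$\mathbb E_z(X_1+X_2)^k=\mathbb E_{z,g}(X_1+\omega_0g)^k+O_{L^2}(\eta).$$

It remains to remove the randomness of $\hat h$. For $k\ge2$, the $k$th cumulant of $\sigma X_1$ given $\hat h$ is
$$2^{k-1}(k-1)!\,\big(\operatorname{tr}B^k+k\,\hat h^TB^{k-2}\hat h\big).\tag{18}$$
We have $\|V\|\le\eta^2\sigma^2$ and $\operatorname{tr}V\le\sigma^2$, so $\|V\|_F\le\eta\sigma^2$. Thus
$$\hat h^TB^{k-2}\hat h=h^TB^{k-2}h+\operatorname{tr}VB^{k-2}+O_\prec(\eta\sigma^k).$$
For $k\ge3$, the trace term is at most $\|V\|_F\|B\|_F^{k-2}\le\eta\sigma^k$ in absolute value. For $k=2$, we have $4\operatorname{tr}V+\sigma^2\omega_0^2=\omega^2$. The conditional cumulants of $X_1+\omega_0g$ therefore match those of $(\bar Q-b)/\sigma$ up to $O_\prec(\eta)$. This proves (17).

### C. Proof of (a)

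By hypercontractivity, $(\bar Q-b)/\sigma$ has $L^k$ norm at most $k$. Every subsequence thus has a further subsequence along which this variable converges, with all its moments, to a law determined by its moments.

The limit has no atoms. Indeed, a quadratic Gaussian polynomial of unit variance lies in an interval of length $\varepsilon$ with probability at most $C\sqrt\varepsilon$ [16].

Along a further subsequence, the differences in (17) tend to zero almost surely for all $k$. The method of moments and the continuity of the limit give uniform convergence of the distribution functions. This proves (a).

### D. Proof of (c)

We use an elementary variant of the optimal fourth moment theorem [17].

**Lemma 5.** *Let $X$ be a polynomial of degree at most two in a Gaussian vector. If its first four moments are within $\varepsilon$ of those of $\mathcal N(0,1)$, then $\sup_t|\mathbb P[X\le t]-\Phi(t)|\le C\varepsilon$.*

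*Proof.* We may assume that $\varepsilon$ is small and, at a cost $C\varepsilon$, that $X$ is standardized. Diagonalize it as $X=\sum_l[b_l(z_l^2-1)+2h_lz_l]$. Its characteristic function satisfies
$$\log\phi(y)=\sum_l\Big[-\tfrac12\log(1-2\mathrm iyb_l)-\mathrm iyb_l-\frac{2y^2h_l^2}{1-2\mathrm iyb_l}\Big].$$
The fourth derivative of this expression is bounded by $\sum_l(48b_l^4+192b_l^2h_l^2)$, which is the fourth cumulant of $X$. Hence
$$|\log\phi(y)+y^2/2|\le C\varepsilon(|y|^3+y^4).$$
For $|y|\le y_0=c\varepsilon^{-1/2}$, it follows that $|\phi(y)-e^{-y^2/2}|\le C\varepsilon(|y|^3+y^4)e^{-y^2/4}$. The formula for $\log\phi$ also shows that $|\phi(y)|$ decreases in $|y|$, so $|\phi(y)|\le e^{-y_0^2/4}$ for $|y|\ge y_0$. Esseen's smoothing inequality on $|y|\le1/\varepsilon$ finishes the proof. ∎

Given the training data, $Q$ is a quadratic polynomial in $z$. By the cumulant formula (18), the third and fourth cumulants of $\bar Q/\sigma$ are $O(\|B\|/\sigma)$. Lemma 5 and (17) give (c) when $\eta$ is small. Otherwise (c) is trivial.

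### E. Proof of (b)

Let $\sigma_*=(1+\eta)\sigma$. It suffices to show that each term in the bracket defining $\eta^2$ is $o(\sigma_*^2)$, since then $\eta/(1+\eta)\to0$.

*Step 1: passage to the Gaussian model.* The hypothesis implies $\sup_t\operatorname{Var}F(t)\to0$. By (16), $Q-b\prec\sigma_*$, so the standard deviation of $F(b+\sigma_*y)$ is at most $C(1+|y|)^{-3}$. Write moments as integrals of tail probabilities and use dominated convergence. This gives $\operatorname{Var}\mathbb E_z(Q-b)^k=o(\sigma_*^{2k})$ for $k=1,2$.

These variances are determined by polynomial moments at two test points. By (13) with polynomial $\varphi$, replacing $Q$ by $Q^G$ changes them by $O(\Delta\sigma_*^{2k})$. Therefore
$$\operatorname{Var}\mathbb E_z(Q^G-b)^k=o(\sigma_*^{2k}),\qquad k=1,2.\tag{19}$$

*Step 2: the terms $\|S_j\|\operatorname{tr}S_j/N_j$.* Given $w=(w_0,w_1)$, the score $Q^G$ is a Gaussian process indexed by $z$, with covariance $\Gamma=\sum_j\Gamma_j(v_j,v_j')$. Since this kernel is positive semidefinite,
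$$\operatorname{Var}\big[\mathbb E_z(Q^G-b)^2\mid w\big]=2\,\mathbb E_{z,z'}\Gamma^2+4\,\mathbb E_{z,z'}[(\bar q-b)(\bar q'-b)\Gamma]\ge2\,\mathbb E_{z,z'}\Gamma^2 .$$
For a unit vector $y$, let $f(z)=(y^Tz)^2-1$. Then $\mathbb Ef=0$, $\mathbb E[fz]=0$ and $\mathbb E[fzz^T]=2yy^T$. Consequently
$$\sum_j\frac{8(y^TS_jy)^2}{N_j}=\mathbb E_{z,z'}[f(z)f(z')\Gamma]\le2\big(\mathbb E_{z,z'}\Gamma^2\big)^{1/2}.$$
By (19), $\|S_j\|=o(\sqrt{N_j}\,\sigma_*)$. Since $\operatorname{tr}S_j\le\sqrt{N_j}\,\sigma$, we get $\|S_j\|\operatorname{tr}S_j/N_j=o(\sigma_*^2)$.

*Step 3: the terms containing $c_j$ and $\ell_j$.* We have
$$\mathbb E_zQ^G=\sum_j(-1)^{j+1}\big[\operatorname{tr}\Sigma_iH_j^G+w_j^TH_j^Gw_j+\beta L_j^G\big].$$
The trace terms have variance $2\|S_j\|_F^2/N_j=o(\sigma_*^2)$, by Step 2. By independence, (12), (14) and Jensen's inequality, the rest has variance
$$\sum_j\big[\operatorname{Var}(w_j^TT_jw_j)+\mathbb E\Gamma_j(w_j,w_j)\big]\ge\sum_j\big[2\kappa_jc_j+2(1-\varrho)(c_j^2/N_j+\beta\ell_j)\big].$$
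By (19), all these terms are $o(\sigma_*^2)$.

*Step 4: the terms $\kappa_j\|S_j\|$.* Steps 2 and 3, together with (14) and (15), give
$$\mathbb E[(Q^G-b)^2\mid w]=2\operatorname{tr}B^2+4\|\hat h\|^2+\sigma^2\omega_0^2+o_{L^2}(\sigma_*^2).$$
The left side has variance $o(\sigma_*^4)$, by (19). Since $\operatorname{Var}\|\hat h\|^2\ge2\|V\|^2$, we conclude that $\kappa_j\|S_j\|\le\|V\|=o(\sigma_*^2)$. ∎

## Appendix E: Proofs of Corollary 1 and Proposition 1

### A. Proof of Corollary 1

The fixed-point equation gives $\theta_j\ge m_j/(1+\gamma_j\operatorname{tr}\Sigma_j/m_j)$. Thus $\theta_j\asymp N_j\asymp p$, $\kappa_j\asymp1/p$ and $\ell_j=O(1)$. Moreover $\|B\|,\|S_j\|=O(1)$ and $c_j=O(1+\|\mu\|^2)$. Finally $\operatorname{tr}S_i\asymp\operatorname{tr}\Sigma_i^2\asymp p$, so $\sigma^2\gtrsim p$. Theorem 2(c) gives the first claim.

Now assume the setting of [1], and use its notation $\delta_j,\bar\xi_i,\bar b_i,\bar B_i$. The number $y=\theta_j/m_j$ solves
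$$y+m_j^{-1}\operatorname{tr}\big[y\gamma\Sigma_j(I+y\gamma\Sigma_j)^{-1}\big]=1,$$
and $(1+\gamma\delta_j)^{-1}$ solves the same equation with $n_j$ in place of $m_j$. The left side has derivative at least $1$, so the two solutions differ by $O(1/p)$. Also, $T_{1-i}$ commutes with $\Sigma_{1-i}$, so
$$0\le\operatorname{tr}\Sigma_i^2T_{1-i}^2-\operatorname{tr}(\Sigma_iT_{1-i})^2\le2\|\Sigma_0-\Sigma_1\|_F^2=O(\sqrt p).$$
Substitution in the definitions, with $\|h\|^2=O(\sqrt p)$, yields
$$\frac{t-b}{\sqrt p}=\bar\xi_i-\bar b_i+O(p^{-1/2}),\qquad\frac{\sigma^2}p=2\bar B_i+O(p^{-1/2}).$$
The two Gaussian formulas therefore differ by $O(p^{-1/2})$. ∎

### B. Proof of Proposition 1

Take $\Sigma_0=\Sigma_1=I$, $\gamma_0=\gamma_1=\gamma$ and $x\sim\mathcal C_0$.

(i) Let $\|\mu\|\to\infty$ and then $\gamma\to\infty$. Then $N\to m-p$, and $\gamma Q/\|\mu\|^2$ converges in law to $m/\chi_k^2$ with $k=m-p+1$. The approximating law converges to a normal law.

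By the Cornish–Fisher expansion, the quantile of level $\Phi(y)$ of $k/\chi^2_k$ is
$$1+y\sqrt{2/k}+\frac{4y^2+2}{3k}+o(1/k).$$
Normal quantiles are affine in $y$. Comparing $y=-1,0,1$ shows that the Kolmogorov distance to every normal law is at least $ck^{-1/2}$.

(ii) Take $n_0=n_1=p$, $\gamma=1$, $t=b$ and $\|\mu\|^2=a\sqrt p$, where $a$ is a large constant. For large $p$, the constants below do not depend on $a$.

Let $\hat b$ and $\hat\sigma^2$ be the mean and variance of $Q$ given the training data. By (17), $\hat\sigma/\sigma\to1$ in probability, and $\sigma\asymp\sqrt p$. Since $\|H_1-H_0\|\le1$, Lemma 5 and the cumulant formula give
$$\epsilon_0=\Phi\big((b-\hat b)/\hat\sigma\big)+O(1/\hat\sigma).$$
Lemmas 2 and 4, with the independence of $\hat\mu_j$ and $H_j$, give $\hat b-b=\mu^T(H_1-T_1)\mu+O_\prec(1)$. By the argument of Appendix C(a), the leading term is asymptotically centered normal, with standard deviation proportional to $a$.

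For $a$ large enough, each of the events $\epsilon_0>\frac12+p^{-1/2}$ and $\epsilon_0<\frac12-p^{-1/2}$ therefore eventually has probability at least $1/4$. This proves the claim. ∎
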